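# Busemann Slicing of Gaussians: Lower Bounds, Optimal Rays, and Applications to Dataset Distances

Claude

*Autonomous unpublished manuscript*

## Abstract

Busemann functions on the Wasserstein space were recently used to build sliced distances between Gaussian mixtures and between labeled datasets. These distances depend on a probability distribution over geodesic rays, and one may hope to bring them close to Optimal Transport by choosing it well. In this work, we determine how far this can go for Gaussian measures. For every distribution on the rays of $\mathcal P_2(\mathbb R^d)$, Gaussian or not, the sliced distance distorts the Wasserstein distance by a factor of at least $d/10$, and Wishart rays achieve $13d$. The optimal distortion is of order $\sqrt{d\min(d,\kappa)}$ for covariances with condition number at most $\kappa$. It is of order $r$ for covariances of rank at most $r$, in any ambient dimension. The loss comes from averaging Busemann functions one at a time: maximizing over rays gives distortion exactly $\sqrt2$, and averaging differences of two Busemann functions gives a dimension-free distortion.

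## 1 INTRODUCTION

Sliced distances compare probability measures through random projections onto the real line (Rabin et al., 2012). When the data points are themselves distributions, as with Gaussian mixtures (Delon and Desolneux, 2020) or labeled datasets (Alvarez-Melis and Fusi, 2020), one needs projections defined on the Wasserstein space. Bonet et al. (2026) proposed to use Busemann functions, and computed them in closed-form for one-dimensional and Gaussian measures. The resulting distances correlate well with Optimal Transport (OT) in their experiments. Their theoretical comparison is one-sided, as it bounds one of the sliced distances from above by OT.

The construction leaves the distribution of the rays free. It could be tuned or learned, and it could include non-Gaussian rays at the price of solving OT problems. It is thus natural to ask how faithful the best choice can be. In a Euclidean space, uniform slicing recovers the distance between two points exactly, up to a constant factor. For two Gaussians, we show that no choice of rays comes close to this.

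Sharp comparisons between Wasserstein and sliced distances are known for linear projections of $\mathbb R^d$ (Niles-Weed and Shkrob, 2026; Zighem, 2026). Closer to our question, the Busemann function between centered Gaussians is, up to sign, a max filter for the orthogonal group in the sense of Cahill et al. (2025). Max filtering has been analyzed for finite groups (Balan and Tsoukanis, 2023), with optimal distortion for reflection groups (Mixon and Packer, 2023), and locally for compact groups (Qaddura, 2024). Rank-one covariances correspond to real phase retrieval, where the optimal distortion is a constant (Xia et al., 2025). In higher rank, Balan and Dock (2022) showed that square roots of linear measurements of the covariance have no global lower Lipschitz bound. To our knowledge, the optimal distortion was not known beyond rank one.

**Contributions.** We first prove a lower bound on the distortion which holds for all distributions of rays, and which passes to the dataset distances of Bonet et al. (2026). Its proof combines the orthogonal invariance of Gaussians with a Monge–Ampère change of variables. We then match the bound up to universal constants. Their one-dimensional rays are optimal for condition numbers up to $d$, and Wishart rays are optimal beyond. Finally, we give two modifications of the slicing scheme that remove the dependence on the dimension.

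## 2 BUSEMANN SLICING

In this section, we describe all Busemann functions of the Wasserstein space by one formula. Then, we define the sliced distances and their distortion. We write $\|\cdot\|_F$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$ for the Frobenius, operator and nuclear norms.

### 2.1 Busemann Functions

For $\rho,\nu\in\mathcal P_2(\mathbb R^d)$, define the maximal covariance
$$\mathrm{MC}(\rho,\nu)=\max_{\gamma\in\Pi(\rho,\nu)}\int\langle v,y\rangle\,\mathrm d\gamma(v,y).$$
Let $(\mu_t)_{t\ge0}$ be a unit-speed geodesic ray, and $B^\mu(\nu)=\lim_{t\to\infty}\mathrm W_2(\mu_t,\nu)-t$ its Busemann function. Since $\mu_1$ is an interior point of a geodesic, the optimal plan between $\mu_0$ and $\mu_1$ is unique (Ambrosio et al., 2008, Lemma 7.2.1). By Proposition 3 of Bonet et al. (2026), $B^\mu(\nu)$ is the infimum of $-\int\langle x_1-x_0,y-x_0\rangle$ over the couplings of this plan with $\nu$.

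Let $\rho$ be the law of $x_1-x_0$, which we call the *velocity law* of the ray. By gluing couplings, $B^\mu$ equals
$$B^\rho(\nu):=-\mathrm{MC}(\rho,\nu)$$
up to an additive constant, which plays no role in slicing. Conversely, any $\rho$ with second moment $1$ is the velocity law of the ray $\mu_t=(t\,\mathrm{Id})_\#\rho$. We therefore identify rays with velocity laws. Each $B^\rho$ is 1-Lipschitz for $\mathrm W_2$, and in the Gaussian case
$$\mathrm{MC}\big(\mathcal N(u,G^TG),\mathcal N(m,XX^T)\big)=\langle u,m\rangle+\|GX\|_* .\tag{1}$$

### 2.2 Sliced Distances and Distortion

Given a probability measure $\lambda$ on rays, the sliced distance between $\mathbb P,\mathbb Q\in\mathcal P_2(\mathcal P_2(\mathbb R^d))$ is $\big(\int\mathrm W_2^2(B^\rho_\#\mathbb P,B^\rho_\#\mathbb Q)\,\mathrm d\lambda(\rho)\big)^{1/2}$. Between the one-component mixtures $\delta_\mu$ and $\delta_\nu$, it reduces to
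$$\mathrm D_\lambda(\mu,\nu)=\Big(\int\big(B^\rho(\mu)-B^\rho(\nu)\big)^2\,\mathrm d\lambda(\rho)\Big)^{1/2},$$
while the OT distance reduces to $\mathrm W_2(\mu,\nu)$.

The two mixture distances of Bonet et al. (2026) are of this form. Let $\theta,\theta'\in S^{d-1}$, $O\in O_d(\mathbb R)$ and $s\in[-1,1]$ be independent and uniform.

- B1DGMSW uses the law $\lambda_{\rm 1D}$ of $\rho=\mathcal N\big(s\theta,(1-s^2)\theta\theta^T\big)$.
- BGMSW uses the law $\lambda_{\rm G}$ of $\rho=\mathcal N(\theta'/\sqrt2,S^2)$, with $S=O\,\mathrm{diag}(|\theta|)\,O^T/\sqrt2$.

For a pseudo-distance $\mathrm D$ on a set $\mathcal G$ of measures, let $\overline c$ and $\underline c$ be the supremum and the infimum of $\mathrm D/\mathrm W_2$ over distinct pairs in $\mathcal G$. The *distortion* is
$$\mathrm{Dist}(\mathrm D,\mathcal G)=\overline c/\underline c,$$
with value $+\infty$ if $\underline c=0$. It is unchanged by rescaling $\mathrm D$.

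We consider two classes of Gaussians on $\mathbb R^d$:

- For $\kappa\in[2,\infty]$, $\mathcal G_\kappa$ contains the nondegenerate Gaussians whose covariance has condition number at most $\kappa$. Thus $\mathcal G_\infty$ is the Bures–Wasserstein space.
- For $1\le r\le d$, $\mathcal R_r$ contains the Gaussians whose covariance has rank at most $r$.

By continuity, $\mathrm D_\lambda$ has the same distortion on $\mathcal G_\infty$ and on $\mathcal R_d$.

## 3 LOWER BOUNDS

In this section, we state the main lower bound and derive its consequences for low-rank Gaussians and for labeled datasets. All proofs are in Appendix B.

### 3.1 Arbitrary Rays

**Proposition 1.** *For every probability measure $\lambda$ on the rays of $\mathcal P_2(\mathbb R^d)$ and every $\kappa\ge2$,*
$$\mathrm{Dist}(\mathrm D_\lambda,\mathcal G_\infty)\ge\frac d{10},\qquad \mathrm{Dist}(\mathrm D_\lambda,\mathcal G_\kappa)\ge\frac{\sqrt{d\min(d,\kappa)}}{800}.$$
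*Both bounds already hold on the centered Gaussians of these classes.*

This covers any number of rays, including learned ones, provided the same $\lambda$ is used for all pairs. The bound is not an obstruction to Hilbertian embeddings, since the map $\mathcal N(m,\Sigma)\mapsto(m,\Sigma^{1/2})$ has distortion at most $\sqrt2$ by (2) and (3) below.

A factor of order $\sqrt d$ is easy to explain. At $\mathcal N(0,I_d)$, the gradient of $-B^\rho$ with respect to the covariance is positive semi-definite. All rays thus respond to a dilation with the same sign, whereas their remaining sensitivity is shared among about $d^2/2$ directions.

The second factor $\sqrt d$ appears near singular covariances. We show that a ray can only detect changes in the small eigenvalues of a random covariance if it responds still more strongly to dilations.

### 3.2 Low-Rank Gaussians

Bonet et al. (2026) suggest low-rank covariances as a way to reduce the cost of their Gaussian distance. Restricting Proposition 1 to a subspace gives the following.

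**Corollary 1.** *For every $\lambda$, $\mathrm{Dist}(\mathrm D_\lambda,\mathcal R_r)\ge r/10$.*

One could instead lower the rank of the rays. This cannot go below the rank of the data.

**Proposition 2.** *If $\lambda$ is concentrated on Gaussian velocity laws of rank less than $r$, then $\mathrm{Dist}(\mathrm D_\lambda,\mathcal R_r)=+\infty$.*

In particular, $\lambda_{\rm 1D}$ has infinite distortion on $\mathcal G_\infty$ when $d\ge2$. This case is the analogue of the negative result of Balan and Dock (2022).

### 3.3 Labeled Datasets

A labeled dataset is represented by the law of the pairs $(x,\nu)$, where $x$ is a sample and $\nu$ is the empirical distribution of its class. The Optimal Transport Dataset Distance (OTDD) is the 2-Wasserstein distance for the squared ground metric $\|x-x'\|_2^2+\mathrm W_2^2(\nu,\nu')$.

With linear feature projections and no dimension reduction, the distances SWB1DG and SWBG of Bonet et al. (2026) slice with
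$$P(x,\nu)=\alpha_1\langle x,\theta\rangle+\alpha_2B^\rho(\nu).$$
Here $\alpha$ is uniform on $S^1$ and independent of $(\theta,\rho)$. In SWBG, $\nu$ is first replaced by the Gaussian with the same mean and covariance.

**Corollary 2.** *For any joint law of $(\theta,\rho)$, with or without the Gaussian approximation, this sliced distance has distortion at least $d/10$ with respect to OTDD on finite labeled datasets. Datasets with a single class suffice.*

## 4 OPTIMAL RAYS

In this section, we first match the lower bounds with explicit Gaussian rays. We then discuss two ways to escape them.

### 4.1 Matching the Lower Bounds

Fix $r\le d$, and set $p=\min(2r,d)$ and $n=20p$. Let $g\in\mathbb R^d$ and $G\in\mathbb R^{n\times d}$ have independent standard Gaussian entries. We denote by $\lambda_{{\rm W},r}$ the law of the *Wishart ray*
$$\rho=\mathcal N\big(g/R,\;G^TG/R^2\big),\qquad R^2=\|g\|_2^2+\|G\|_F^2 .$$
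By (1), evaluating $B^\rho$ on a Gaussian with a $d\times r$ covariance factor costs $\mathcal O(dr^2)$.

**Proposition 3.** *We have $\mathrm{Dist}(\mathrm D_{\lambda_{{\rm W},r}},\mathcal R_r)\le13p$. Almost surely, the same bound holds for the Monte-Carlo approximation with $L$ independent rays, for all large enough $L$.*

For well-conditioned covariances, the one-dimensional closed-form does better.

**Proposition 4.** *For every $\kappa\ge2$,*
$$\mathrm{Dist}(\mathrm D_{\lambda_{\rm 1D}},\mathcal G_\kappa)\le7\sqrt{d\kappa},\qquad\mathrm{Dist}(\mathrm D_{\lambda_{\rm G}},\mathcal G_\kappa)\ge d/2 .$$

Combining Propositions 1, 3 and 4 with Corollary 1 gives the optimal distortion.

**Corollary 3.** *Up to universal constants,*
$$\inf_\lambda\mathrm{Dist}(\mathrm D_\lambda,\mathcal G_\kappa)\asymp\sqrt{d\min(d,\kappa)},\qquad\inf_\lambda\mathrm{Dist}(\mathrm D_\lambda,\mathcal R_r)\asymp r .$$
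*On the whole Bures–Wasserstein space, the infimum lies between $d/10$ and $13d$.*

There is thus a transition at $\kappa\approx d$. Below it, the cheapest rays of Bonet et al. (2026) cannot be improved by more than a constant. In both regimes, non-Gaussian rays gain at most a constant factor.

### 4.2 Removing the Dependence on the Dimension

Taken together, Busemann functions do retain the distance. Let $\mathrm D_{\max}(\mu,\nu)=\sup_\rho|B^\rho(\mu)-B^\rho(\nu)|$, where the supremum is over all rays.

**Proposition 5.** *For $d\ge2$, $\mathrm{Dist}(\mathrm D_{\max},\mathcal G_\infty)=\sqrt2$. This remains true if the supremum is restricted to Gaussian velocity laws.*

One can also keep an average, and cancel the common response to dilations. Let $(\rho,R)$ and $(\rho',R')$ be independent copies of the Wishart ray and its normalization. We project with $Q=RB^\rho-R'B^{\rho'}$, and set
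$$\mathrm D_{\rm diff}^2(\mu,\nu)=\mathbb E\big(Q(\mu)-Q(\nu)\big)^2 .$$

**Proposition 6.** *There is a universal constant $C$ such that $\mathrm{Dist}(\mathrm D_{\rm diff},\mathcal R_r)\le C$ for all $1\le r\le d$.*

Each projection then costs two evaluations of (1) instead of one.

## 5 CONCLUSION

We determined, up to universal constants, the best distortion that Busemann slicing can achieve between Gaussians, in terms of the dimension, the rank and the condition number. The lower bounds hold for all rays, and apply to mixtures and labeled datasets. The upper bounds concern pairs of single Gaussians, and we do not claim them for mixtures with several components. It remains to find how many rays are needed in Proposition 3, and whether $\lambda_{\rm G}$ also attains the order $d$ on $\mathcal G_\infty$.

# Supplementary Materials

## A BACKGROUND

We collect here the standard facts used in the proofs.

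**Bures distance.** For square matrices $X$ and $Y$, we have (Bhatia et al., 2019)
$$\mathrm W_2^2\big(\mathcal N(m,XX^T),\mathcal N(m',YY^T)\big)=\|m-m'\|_2^2+\cB^2,\qquad \cB:=\min_{O\text{ orthogonal}}\|X-YO\|_F .\tag{2}$$
For matrices $A$ and $A'$ of the same size, Araki and Yamagami (1981) proved that
$$\|(AA^T)^{1/2}-(A'A'^T)^{1/2}\|_F\le\sqrt2\,\|A-A'\|_F .\tag{3}$$

**Gaussian matrices.** A standard Gaussian matrix $G\in\mathbb R^{n\times p}$ satisfies $\mathbb E\|G\|_{\rm op}\le\sqrt n+\sqrt p$. If $n\ge p+4$ and $t\ge1$, then (Halko et al., 2011, Section 10)
$$\mathbb P\Big(\sigma_{\min}(G)^{-1}\ge\frac{e\sqrt n}{n-p+1}\,t\Big)\le t^{-(n-p+1)}.$$
With Gaussian concentration and Cauchy–Schwarz, it follows that $\mathbb E\big[\|G\|_{\rm op}^2/\sigma_{\min}(G)^2\big]$ is bounded by a universal constant when $n=20p$.

**Change of variables.** Let $h$ be convex, differentiable and Lipschitz on a Euclidean space, and let $U$ be a standard Gaussian vector. By Alexandrov's theorem, $h$ has a Hessian almost everywhere. For $t>0$, the map $u\mapsto u+t\nabla h(u)$ is injective. The area formula (McCann, 1997, Section 4), applied to the Gaussian density, therefore gives
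$$\mathbb E\Big[\det\big(I+t\nabla^2h(U)\big)\,e^{-t\langle U,\nabla h(U)\rangle-t^2\|\nabla h(U)\|^2/2}\Big]\le1 .\tag{4}$$
This is a finite-dimensional form of the change of variables of Ramer (1974). Bounding the determinant below by $1+t\,\mathrm{Tr}\,\nabla^2h$, and applying Fatou's lemma as $t\to0$, yields
$$\mathbb E\,\mathrm{Tr}\,\nabla^2h(U)\le\mathbb E\langle U,\nabla h(U)\rangle .\tag{5}$$

## B PROOFS

### B.1 Proofs of Section 3

#### B.1.1 Proof of Proposition 1

We allow velocity laws with second moment at most $1$, which will be useful for Corollary 1. Since distortions are at least $1$, we may assume $d\ge4$. Set $k=\lceil d/2\rceil$.

We first fix one velocity law $\rho$, and define
$$F(X)=\mathrm{MC}\big(\rho,\mathcal N(0,XX^T)\big)\quad\text{for }X\in\mathbb R^{d\times(k+d)},\qquad\Phi=\mathrm{MC}\big(\rho,\mathcal N(0,I_d)\big).$$

**Lemma 1.** *The function $F$ is convex, and $F(XO)=F(X)$ for every orthogonal $O$. At any $X$ of rank $d$, it is differentiable, with gradient $T=MX$ for a symmetric positive semi-definite matrix $M$. Moreover, $\|T\|_*\le\Phi$, and $F(X')\ge\langle T,X'\rangle$ for all $X'$, with equality at $X'=X$.*

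*Proof.* Let $K$ be the set of matrices $\mathbb E[V\zeta^T]$ over all couplings of $V\sim\rho$ and $\zeta\sim\mathcal N(0,I_{k+d})$. It is compact, and invariant under right multiplication by orthogonal matrices. Every coupling of $\rho$ with the law of $X\zeta$ lifts to such a pair, so
$$F(X)=\max_{T\in K}\langle T,X\rangle .$$
This gives convexity and invariance. For $T\in K$, we have $\|T\|_*=\max_{QQ^T=I_d}\langle T,Q\rangle\le\Phi$, because $F(Q)=\Phi$ for such $Q$.

If $X$ has rank $d$, then $X\zeta$ has a density. By Brenier's theorem, an optimal $V$ is a uniquely determined function of $X\zeta$. The maximizer $T$ is thus unique, and it is the gradient of $F$.

Finally, $\langle TO,X\rangle\le\langle T,X\rangle$ for all orthogonal $O$, which forces $X^TT$ to be symmetric positive semi-definite. Multiplying $X^TT=T^TX$ on the left by $(XX^T)^{-1}X$ gives $T=MX$ for some $M$. Since $X^TMX=X^TT$ and $X$ has a right inverse, $M$ is symmetric positive semi-definite. ∎

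Fix $\varepsilon>0$. For $U\in\mathbb R^{d\times k}$, set $X=[U,\varepsilon I_d]$ and $h(U)=F(X)$, and let $M=M(\rho,U)$ be given by Lemma 1. The corresponding covariance is $UU^T+\varepsilon^2I_d$, and $\nabla h(U)=MU$.

Let $\beta_1,\dots,\beta_d$ be the eigenvalues of $M$, and $\alpha_1,\dots,\alpha_k$ those of $U^TMU$. Since $\|[MU,\varepsilon M]\|_*\le\Phi$, we have
$$\|\nabla h(U)\|_F\le\Phi,\qquad\varepsilon\beta_i\le\Phi,\qquad\sum_j\alpha_j=\langle U,\nabla h(U)\rangle\le\Phi\|U\|_{\rm op}.\tag{6}$$

The next lemma shows that a large $M$ forces $h$ to be strongly curved.

**Lemma 2.** *At almost every $U$, the Hessian $\nabla^2h(U)$ dominates a symmetric operator on $\mathbb R^{d\times k}$ with eigenvalues*
$$\frac{\varepsilon^2\beta_i^2}{\alpha_j+\varepsilon^2\beta_i},\qquad 1\le i\le d,\quad 1\le j\le k,$$
*where the fraction is $0$ if $\beta_i=0$.*

*Proof.* Let $Z,Y\in\mathbb R^{d\times k}$, and consider the skew-symmetric matrix $\Omega=\begin{pmatrix}0&Y^T\\-Y&0\end{pmatrix}$. By Lemma 1,
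$$h(U+sZ)=F\big((X+s[Z,0])e^{s\Omega}\big)\ge\big\langle MX,(X+s[Z,0])e^{s\Omega}\big\rangle .$$
Both sides agree at $s=0$. Their first derivatives also agree, because $\mathrm{Tr}(X^TMX\Omega)=0$.

Now $[Z,0]\Omega=[0,ZY^T]$ and $\Omega^2=-\mathrm{diag}(Y^TY,YY^T)$. Comparing the second-order terms gives
$$\nabla^2h(U)[Z,Z]\ge2\varepsilon\langle MZ,Y\rangle-\mathrm{Tr}(U^TMU\,Y^TY)-\varepsilon^2\,\mathrm{Tr}(Y^TMY).$$
In orthonormal eigenbases of $M$ and $U^TMU$, the right-hand side reads
$$\sum_{i,j}\big(2\varepsilon\beta_iZ_{ij}Y_{ij}-(\alpha_j+\varepsilon^2\beta_i)Y_{ij}^2\big).$$
Maximizing over each $Y_{ij}$ proves the claim. ∎

The Gaussian measure limits this curvature on average, which in turn limits $M$. From now on, $U$ is a standard Gaussian matrix. The event $\mathcal E=\{\|U\|_{\rm op}\le4\sqrt d\}$ has probability at least $1/2$ by Markov's inequality.

**Lemma 3.** *For every $\varepsilon>0$,*
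$$k^2\,\mathbb E\Big[\frac{\varepsilon^2\|M\|_F^2}{\|U\|_{\rm op}+k\varepsilon}\Big]\le\Phi^2\,\mathbb E\|U\|_{\rm op}.\tag{7}$$
*If $\varepsilon^2\ge8$, then also*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\|M\|_F^2\big]\le23^2\,\Phi^2/d .\tag{8}$$

*Proof.* If $\Phi=0$, then $M=0$, so we assume $\Phi>0$. By Lemma 2, Cauchy–Schwarz in the index $j$, and (6),
$$\mathrm{Tr}\,\nabla^2h(U)\ge\sum_i\frac{k^2\varepsilon^2\beta_i^2}{\sum_j\alpha_j+k\varepsilon^2\beta_i}\ge\frac{k^2\varepsilon^2\|M\|_F^2}{\Phi\,(\|U\|_{\rm op}+k\varepsilon)} .$$
Together with (5) and (6), this gives (7).

For (8), set $t=\sqrt d/(8\Phi)$ and $z_i=\sqrt d\,\beta_i/\Phi$. On $\mathcal E$, the mean $\bar\alpha$ of the $\alpha_j$ satisfies
$$\bar\alpha\le8\Phi/\sqrt d\le\varepsilon^2\Phi/\sqrt d .$$
The function $\alpha\mapsto\log\big(1+b/(\alpha+b')\big)$ is convex and decreasing for $b,b'>0$. Hence Lemma 2 and Jensen's inequality give, on $\mathcal E$,
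$$\det\big(I+t\nabla^2h(U)\big)\ge\prod_i\Big(1+\frac{z_i^2}{8(1+z_i)}\Big)^k\ge\Big(1+\frac{\|z\|_2^2}{8(1+\|z\|_2)}\Big)^k\ge\Big(\frac{\|z\|_2}8\Big)^k .$$
By (6), on $\mathcal E$ we also have
$$t\langle U,\nabla h\rangle+\frac{t^2}2\|\nabla h\|_F^2\le\frac d2+\frac d{128}\le\frac{65k}{64}.$$
Inequality (4) then yields $\mathbb E[\mathbf 1_{\mathcal E}\|z\|_2^k]\le(8e^{65/64})^k\le23^k$. Since $k\ge2$, this implies (8). ∎

*Proof of Proposition 1.* We now let $\rho$ vary, and write $\Phi_\rho$ for $\Phi$. Let $\overline c$ and $\underline c$ be the extreme ratios of $\mathrm D_\lambda/\mathrm W_2$ on the centered Gaussians of the class under consideration. The pair $\mathcal N(0,I_d)$, $\mathcal N(0,4I_d)$ is at distance $\sqrt d$, so
$$\int\Phi_\rho^2\,\mathrm d\lambda(\rho)\le d\,\overline c^{\,2}.\tag{9}$$

Suppose that $UU^T+\varepsilon^2I_d$ lies in the interior of the class. Let $H$ be a symmetric matrix supported on $\ker U^T$, with $\|H\|_F=1$, and set $X_s=[U,\varepsilon I_d+sH]$.

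The covariances $X_sX_s^T$ commute, and they vary only on $\ker U^T$, where they equal $(\varepsilon I+sH)^2$. So for small $s$, the Gaussians associated with $X_s$ and $X_0$ are at distance $|s|$. The derivative of $F(X_s)$ at $s=0$ is $\varepsilon\langle M,H\rangle$, and the difference quotients are bounded by $1$. Dominated convergence gives
$$\underline c^{\,2}\le\varepsilon^2\int\langle M,H\rangle^2\,\mathrm d\lambda .$$
The space of such matrices $H$ has dimension at least $N=(d^2-1)/8$, since $\dim\ker U^T\ge\lfloor d/2\rfloor$. Summing over an orthonormal basis, we obtain
$$N\underline c^{\,2}\le\varepsilon^2\int\|M(\rho,U)\|_F^2\,\mathrm d\lambda(\rho).\tag{10}$$

*The class $\mathcal G_\infty$.* Here (10) holds for all $U$ and $\varepsilon$. Integrating (7) with respect to $\lambda$, and using (9) and (10), gives
$$k^2N\underline c^{\,2}\,\mathbb E\big[(\|U\|_{\rm op}+k\varepsilon)^{-1}\big]\le d\,\overline c^{\,2}\,\mathbb E\|U\|_{\rm op}.$$
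We apply Jensen's inequality and let $\varepsilon\to0$. Since $k\ge d/2$ and $d\ge4$,
$$\frac{\overline c^{\,2}}{\underline c^{\,2}}\ge\frac{Nk^2}{d(\sqrt d+\sqrt k)^2}\ge\frac{d^2-1}{8(2+\sqrt2)^2}\ge\frac{d^2}{100}.$$

*The class $\mathcal G_\kappa$.* The classes increase with $\kappa$, so we may assume $\kappa\le d$. Take $\varepsilon^2=64d/\kappa\ge8$. On $\mathcal E$, the condition number of $UU^T+\varepsilon^2I_d$ is at most $1+\kappa/4<\kappa$, so (10) applies. Averaging it over $\mathcal E$, and using (8) and (9), gives
$$\frac N2\,\underline c^{\,2}\le23^2\cdot\frac{64d}\kappa\,\overline c^{\,2}.$$
As $N\ge d^2/9$, we conclude that $\overline c/\underline c\ge\sqrt{d\kappa}/800$. ∎

#### B.1.2 Proof of Corollary 1

Let $\pi$ be the orthogonal projection onto an $r$-dimensional subspace. If $\nu$ is supported on this subspace, then $\mathrm{MC}(\rho,\nu)=\mathrm{MC}(\pi_\#\rho,\nu)$. The law $\pi_\#\rho$ has second moment at most $1$, so the proof of Proposition 1 applies in dimension $r$. ∎

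#### B.1.3 Proof of Proposition 2

Write $\rho=\mathcal N(u,S^2)$ with $S\succeq0$. For fixed $S$ of rank less than $r$, almost every $X\in\mathbb R^{d\times(r-1)}$ is such that $SX$ and $S$ have the same range. By Fubini's theorem, we can choose one $X$ for which this holds $\lambda$-almost surely.

Let $e$ be a unit vector orthogonal to the range of $X$. Set $\Sigma_s=XX^T+s^2ee^T$ and $\nu_s=\mathcal N(0,\Sigma_s)\in\mathcal R_r$. Then $\mathrm W_2(\nu_s,\nu_0)=|s|$.

For $\lambda$-almost every $\rho$, the matrix $S\Sigma_0S$ is positive definite on the range of $S$. Hence $B^\rho(\nu_s)=-\mathrm{Tr}\,(S\Sigma_sS)^{1/2}$ is a smooth function of $s^2$ near $0$. By dominated convergence, $\mathrm D_\lambda(\nu_s,\nu_0)/|s|\to0$. ∎

#### B.1.4 Proof of Corollary 2

A single class with distribution $\mu$ is represented by $\mathbb P_\mu=\mu\otimes\delta_\mu$, and $\mathrm{OTDD}^2(\mathbb P_\mu,\mathbb P_\nu)=2\,\mathrm W_2^2(\mu,\nu)$. For $\mu=\mathcal N(0,\Sigma)$, the Gaussian approximation has no effect, and
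$$P_\#\mathbb P_\mu=\mathcal N\big(\alpha_2B^\rho(\mu),\ \alpha_1^2\,\theta^T\Sigma\theta\big).$$
On centered Gaussians, the sliced distance therefore equals $\mathrm D_{\lambda'}$, where $\lambda'$ is the equal mixture of the laws of $\rho$ and of $\mathcal N(0,\theta\theta^T)$. By Proposition 1, its distortion is at least $d/10$.

Both distances between $\mathbb P_\mu$ and $\mathbb P_\nu$ are continuous in $(\mu,\nu)$ for $\mathrm W_2$. Indeed, Busemann functions and the Gaussian approximation (Gelbrich, 1990) are 1-Lipschitz. Approximating each Gaussian by empirical measures concludes the proof. ∎

### B.2 Proofs of Section 4

#### B.2.1 Proof of Proposition 3

The main step is a variance bound in dimension $p$.

**Lemma 4.** *Let $n=20p$, and let $G\in\mathbb R^{n\times p}$ be standard Gaussian. For a positive semi-definite $p\times p$ matrix $X$, set $f_X(G)=\|GX\|_*$. Then, for any two such matrices,*
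$$\mathrm{Var}(f_X-f_Y)\ge\tfrac18\|X-Y\|_F^2 .$$

*Proof.* **Step 1: projection on quadratic functions.** Define $\Psi(X)=\mathbb E[f_X(G)(G^TG-nI_p)]$. For symmetric $H$, the variable $\langle H,G^TG-nI_p\rangle$ is centered and has variance $2n\|H\|_F^2$. Cauchy–Schwarz with $H=\Psi(X)-\Psi(Y)$ gives
$$\mathrm{Var}(f_X-f_Y)\ge\frac1{2n}\|\Psi(X)-\Psi(Y)\|_F^2 .\tag{11}$$
The map $\Psi$ commutes with orthogonal conjugation. In particular, $\Psi(\mathrm{diag}\,x)=\mathrm{diag}\,\psi(x)$ for a permutation-equivariant map $\psi$.

Let $\varphi(x)=\mathbb E\|G\,\mathrm{diag}\,x\|_*$, which is convex, and smooth on $(0,\infty)^p$. Gaussian integration by parts gives $\psi_i(x)=x_i\partial_i\varphi(x)$. We will show that
$$\|\psi(x)-\psi(y)\|_2\ge\tfrac12\sqrt n\,\|x-y\|_2\qquad\text{for all }x,y\in[0,\infty)^p.\tag{12}$$

This suffices. Let $(x_i,u_i)$ and $(y_j,v_j)$ be eigenpairs of $X$ and $Y$, with orthonormal eigenvectors, and set $P_{ij}=\langle u_i,v_j\rangle^2$. Then
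$$\|X-Y\|_F^2=\sum_{i,j}P_{ij}(x_i-y_j)^2,\qquad\|\Psi(X)-\Psi(Y)\|_F^2=\sum_{i,j}P_{ij}\big(\psi_i(x)-\psi_j(y)\big)^2 .\tag{13}$$
The matrix $P$ is doubly stochastic, hence an average of permutation matrices. Applying (12) to each permutation of $y$, and then using (11), proves the lemma.

**Step 2: diagonal of the Jacobian.** Let $x\in(0,\infty)^p$, let $g_1,\dots,g_p$ be the columns of $G$, and set
$$A=\Big(s^2I_n+\sum_lx_l^2g_lg_l^T\Big)^{-1}.$$
Since $\int_0^\infty\log(1+a/s^2)\,\mathrm ds=\pi\sqrt a$, we have $\|G\,\mathrm{diag}\,x\|_*=-\frac1\pi\int_0^\infty\log\det(s^2A)\,\mathrm ds$. Differentiating gives, for $i\ne j$,
$$\partial_i\varphi=\frac{2x_i}\pi\,\mathbb E\int_0^\infty g_i^TAg_i\,\mathrm ds,\qquad\partial_{ij}\varphi=-\frac{4x_ix_j}\pi\,\mathbb E\int_0^\infty(g_i^TAg_j)^2\,\mathrm ds .$$
The integrands have constant sign, so Tonelli's theorem justifies the exchanges.

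Let $\delta$ be the distance from $g_i$ to the span of the other columns. The Sherman–Morrison formula gives $g_i^TAg_i\ge\delta^2/(s^2+x_i^2\delta^2)$, and thus $\partial_i\varphi\ge\mathbb E\delta$. Now $\delta^2$ is chi-squared with $n-p+1$ degrees of freedom, and $\mathrm{Var}\,\delta\le1$ by the Gaussian Poincaré inequality. Since $\partial_{ii}\varphi\ge0$, we obtain
$$\partial_i\psi_i\ge\partial_i\varphi\ge\sqrt{n-p}.\tag{14}$$

**Step 3: off-diagonal entries.** Let $i\ne j$, and define $A'$ like $A$ but without the columns $i$ and $j$. Set $\Gamma=[g_i,g_j]^TA'[g_i,g_j]$. The Woodbury formula gives
$$g_i^TAg_j=\frac{\Gamma_{12}}{\det\big(I_2+\mathrm{diag}(x_i^2,x_j^2)\,\Gamma\big)} .$$
Let $\pi_0$ be the orthogonal projection onto the complement of the other $p-2$ columns. Its rank is $m=19p+2\ge40$. We can write $s^2A'=\pi_0+A''$, where $A''$ is supported on the span of those columns and $0\preceq A''\preceq I$.

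The matrix $[g_i,g_j]^T\pi_0[g_i,g_j]$ is a $2\times2$ Wishart matrix with $m$ degrees of freedom. Let $\ell$ be its smallest eigenvalue and $\xi$ its off-diagonal entry. Then $\Gamma\succeq\ell s^{-2}I_2$. With $\bar x=\max(x_i,x_j)$, it follows that
$$(g_i^TAg_j)^2\le\frac{(\xi+g_i^TA''g_j)^2}{(s^2+\bar x^2\ell)^2}.$$
Condition on the other columns and on $\pi_0g_i$, $\pi_0g_j$. The numerator then has mean $\xi^2+\mathrm{Tr}\,A''^2\le\xi^2+p$. Since $\int_0^\infty(s^2+a^2)^{-2}\,\mathrm ds=\pi/(4a^3)$ and $x_i^2x_j\le\bar x^3$,
$$|\partial_j\psi_i|=x_i|\partial_{ij}\varphi|\le\mathbb E\big[(\xi^2+p)\,\ell^{-3/2}\big].$$

We have $\mathbb E\xi^4=3m(m+2)$. Also, $1/\ell$ is at most the trace of the inverse Wishart matrix, which is a sum of two inverse chi-squared variables with $m-1$ degrees of freedom. Therefore
$$\mathbb E\,\ell^{-3}\le\frac8{(m-3)(m-5)(m-7)} .$$
By Cauchy–Schwarz, $p\le m/19$ and $m\ge40$,
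$$|\partial_j\psi_i|\le\frac7{\sqrt m}\le\frac7{\sqrt{n-p}} .\tag{15}$$

By (14) and (15), the symmetric part of the Jacobian of $\psi$ is at least
$$\Big(\sqrt{19p}-\frac{7p}{\sqrt{19p}}\Big)I_p\succeq\tfrac12\sqrt n\,I_p .$$
Integrating along segments gives (12) on the open orthant, and continuity extends it to the closure. ∎

*Proof of Proposition 3.* Let $\mu=\mathcal N(m_\mu,X^2)$ and $\nu=\mathcal N(m_\nu,Y^2)$ belong to $\mathcal R_r$, with $X,Y\succeq0$. Both matrices are supported on a common subspace of dimension $p$. The restriction of $G$ to this subspace is a standard Gaussian $n\times p$ matrix, so Lemma 4 applies.

The norm $R$ is independent of $(g,G)/R$, and $g$ is independent of $G$. By (1),
$$(n+1)d\;\mathrm D^2_{\lambda_{{\rm W},r}}(\mu,\nu)=\|m_\mu-m_\nu\|_2^2+\mathbb E(f_X-f_Y)^2 .$$
By Lemma 4 and (2), the last term is at least $\cB^2/8$. Conversely, let $O$ attain the minimum in (2) on the common subspace. Then
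$$|f_X-f_Y|\le\|G(X-YO)\|_*\le\sqrt p\,\|G(X-YO)\|_F ,$$
so the last term is at most $np\,\cB^2=20p^2\cB^2$. The distortion is thus at most $\sqrt{160}\,p<13p$.

For the Monte-Carlo statement, consider the functions
$$(g,G)\longmapsto\frac{\big(B^\rho(\mu)-B^\rho(\nu)\big)^2}{\mathrm W_2^2(\mu,\nu)}\in[0,1],$$
indexed by the distinct pairs in $\mathcal R_r$. They are continuous and semialgebraic jointly in $(g,G)$ and in the parameters of the pair. Their subgraphs therefore form a Vapnik–Chervonenkis class (Stengle and Yukich, 1989), and their empirical means converge uniformly, almost surely (van der Vaart and Wellner, 1996, Sections 2.4 and 2.6). Their expectations are bounded below by a positive constant, so the empirical distortion converges to that of $\mathrm D_{\lambda_{{\rm W},r}}$. ∎

#### B.2.2 Proof of Proposition 4

Let $\mu=\mathcal N(m_\mu,X^2)$ and $\nu=\mathcal N(m_\nu,Y^2)$ belong to $\mathcal G_\kappa$, with $X,Y\succ0$, and let $g\sim\mathcal N(0,I_d)$. Since $s$ is symmetric and $\mathbb Es^2=1/3$,
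$$3d\,\mathrm D_{\lambda_{\rm 1D}}^2(\mu,\nu)=\|m_\mu-m_\nu\|_2^2+2J,\qquad J=\mathbb E\big(\|Xg\|_2-\|Yg\|_2\big)^2 .$$
Writing $\|Yg\|_2=\|O^TYg\|_2$ with $O$ optimal in (2), the triangle inequality gives $J\le\cB^2$.

For the lower bound, let $q=g^T(X^2-Y^2)g$, so that $\mathbb Eq^2\ge2\|X^2-Y^2\|_F^2$. Gaussian hypercontractivity gives $\|q\|_{L^4}\le3\|q\|_{L^2}$, and Hölder's inequality then gives $\|q\|_{L^1}\ge\|q\|_{L^2}/9$.

Let $\sigma$ be the sum of the smallest eigenvalues of $X$ and $Y$. Expanding as in (13) shows that $\|X^2-Y^2\|_F\ge\sigma\|X-Y\|_F\ge\sigma\cB$. By Cauchy–Schwarz,
$$\frac2{81}\sigma^2\cB^2\le(\mathbb E|q|)^2\le J\;\mathbb E\big(\|Xg\|_2+\|Yg\|_2\big)^2\le J\,d\kappa\,\sigma^2 .$$
The distortion of $\mathrm D_{\lambda_{\rm 1D}}$ is therefore at most $\sqrt{81d\kappa/2}\le7\sqrt{d\kappa}$.

For $\lambda_{\rm G}$, the derivative of $\|S(I_d+sH)\|_*$ at $s=0$ is $\langle S,H\rangle$. Summing over an orthonormal basis of symmetric matrices, as in (10), gives
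$$\frac{d(d+1)}2\,\underline c^{\,2}\le\mathbb E\|S\|_F^2=\frac12 .$$
On the other hand, (9) gives
$$d\,\overline c^{\,2}\ge\mathbb E(\mathrm{Tr}\,S)^2=\frac12\Big(1+\frac{2(d-1)}\pi\Big)\ge\frac d\pi .$$
Hence $\overline c/\underline c\ge d/\sqrt\pi\ge d/2$. ∎

#### B.2.3 Proof of Proposition 5

We have $\mathrm D_{\max}\le\mathrm W_2$, with equality for translations. Let $\mu=\mathcal N(m,\Sigma)$ and $\nu=\mathcal N(m',\Sigma')$ be nondegenerate, and let $x\sim\mathcal N(0,\Sigma)$. The optimal coupling is $(m+x,\,m'+Ax)$ for some $A\succ0$. Split $A-I_d=H_+-H_-$ into its positive and negative parts, and set
$$V=m'-m+H_+x,\qquad V'=m-m'+H_-x .$$
Let $\rho$ be the law of $V$. Since $H_+\succeq0$, the pair $(V,m+x)$ is optimally coupled. Using $H_+H_-=0$,
$$\mathrm{MC}(\rho,\nu)-\mathrm{MC}(\rho,\mu)\ge\mathbb E\langle V,\ m'-m+(A-I_d)x\rangle=\mathbb E\|V\|_2^2 .$$
After normalizing $\rho$, this gives $\mathrm D_{\max}^2(\mu,\nu)\ge\mathbb E\|V\|_2^2$.

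Since $H_-A^{-1}$ is symmetric positive semi-definite, the pair $(V',m'+Ax)$ is also optimally coupled. The same argument gives $\mathrm D_{\max}^2(\mu,\nu)\ge\mathbb E\|V'\|_2^2$. The two bounds add up to at least $\mathrm W_2^2(\mu,\nu)$, so $\mathrm D_{\max}\ge\mathrm W_2/\sqrt2$. Only Gaussian velocity laws were used.

For sharpness, take $\mu=\mathcal N(0,e_1e_1^T)$ and $\nu=\mathcal N(0,e_2e_2^T)$. Then $\mathrm W_2(\mu,\nu)=\sqrt2$, while $\mathrm{MC}(\rho,\mu)$ and $\mathrm{MC}(\rho,\nu)$ lie in $[0,1]$ for every ray. Approximating this pair by nondegenerate Gaussians concludes the proof. ∎

#### B.2.4 Proof of Proposition 6

With the notation of the proof of Proposition 3, independence gives
$$\mathrm D_{\rm diff}^2(\mu,\nu)=2\|m_\mu-m_\nu\|_2^2+2\,\mathrm{Var}(f_X-f_Y).$$
By Lemma 4, the variance is at least $\cB^2/8$. It remains to bound it from above by a constant times $\cB^2$.

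We work on the common $p$-dimensional subspace, and by continuity we may assume that $X$ and $Y$ are invertible there. Almost surely,
$$\nabla f_X(G)=GX(XG^TGX)^{-1/2}X,\qquad\text{so that}\qquad\nabla f_X(G)\,G^T=(GX^2G^T)^{1/2}.$$
Applying (3) to $GX$ and $GYO$, with $O$ optimal in (2), gives
$$\|\nabla f_X(G)-\nabla f_Y(G)\|_F\le\frac{\sqrt2\,\|G(X-YO)\|_F}{\sigma_{\min}(G)}\le\sqrt2\,\frac{\|G\|_{\rm op}}{\sigma_{\min}(G)}\,\cB .$$
The Gaussian Poincaré inequality and the moment bound of Appendix A yield $\mathrm{Var}(f_X-f_Y)\le C'\cB^2$ for a universal constant $C'$. ∎
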